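\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\noi}{\noindent}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill\vrule height6pt width6pt depth0pt\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Aut}{\mathrm{Aut}}

\title{Probabilistic beliefs and the core of absolutely monotone games: a sharp $1/k$ condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noi
We study the core when a deviating coalition holds probabilistic beliefs about how the outsiders will regroup. Players may be arbitrarily asymmetric. We require their benefit and supply functions to be power series with non-negative coefficients, and their actions to have caps that are too high even for the grand coalition. This class includes linear Bertrand markets for substitutes with strictly concave total profit and non-negative demand at cost. We construct one allocation that lies in the core for a large family of beliefs, including uniform beliefs, whatever the number of players. When beliefs come from an exchangeable partition of the integers we obtain an exact condition: every game in the class has a non-empty core if and only if, for every $k$, any $k$ given outsiders end up together with probability at most $1/k$. If the condition fails, we determine the worst-case cost of stabilizing the grand coalition.
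\end{abstract}

\noi{\small\emph{Keywords}: Cooperative game with externalities; core; probabilistic beliefs; Bertrand market; strategic complements}

\section{Introduction}

An industry-wide cartel survives only if no group of firms expects to do better on its own. That expectation depends on what becomes of the cartel once the group has left. Under the $\gamma$ core the remaining firms split into singletons, and under the $\delta$ core they stay together (Hart and Kurz 1983, Chander and Tulkens 1997). Lekeas and Stamatopoulos (2011) proposed instead that the deviators regard all partitions of the outsiders as equally likely. In a linear Cournot market with $n$ identical firms, they found the core to be empty for $3\le n\le 10$ and non-empty for $n\ge 11$. They noted that other distributions can also support cooperation, and they left open price competition, product differentiation and other economic environments.

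Later work on probabilistic beliefs has kept the players symmetric, so that only equal division needs to be tested. It covers Cournot markets with logit beliefs (Lekeas and Stamatopoulos 2014), aggregative games (Stamatopoulos 2018a) and environmental economies (Stamatopoulos 2021). The most recent contribution, Lekeas and Stamatopoulos (2026), treats symmetric partition function games under restrictions on beliefs that are stated in terms of the worths they induce. The existence results that we know for asymmetric players concern deterministic conjectures, chiefly the $\gamma$ conjecture (Helm 2001, Hafalir 2007, Lardon 2012, Stamatopoulos 2018b). Currarini and Marini (2003) and Lardon (2020) obtain non-empty cores under strategic complementarity and price competition respectively, for symmetric players and singleton outsiders.

This paper drops symmetry and asks exactly which beliefs sustain cooperation. We work with \emph{absolutely monotone games}, defined by assumptions A1--A3 below. Their benefit and supply functions are power series with non-negative coefficients. Examples are linear Bertrand markets with any pattern of substitution, linear-quadratic network games with complementarities, and games with non-linear polynomial spillovers. In all of them a deviator gains when the outsiders merge, as in Deneckere and Davidson (1985), so the question is how much merging the core can bear. We give three answers.

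\begin{enumerate}
\item Every absolutely monotone game has an explicit allocation that no coalition can block, provided each coalition gives probability at most $1/(1+r)$ to any $r$ specified, non-redundant mergers among outsiders (Theorem 1). Uniform beliefs satisfy this condition for every $n$.
\item Let beliefs come from an exchangeable partition of the integers, and let $\kappa_k$ be the probability that $k$ given outsiders end up together. The core is non-empty in every absolutely monotone game if and only if $\kappa_k\le 1/k$ for all $k$. More precisely, the worst-case ratio between the payment needed to satisfy all coalitions and the worth of the grand coalition is $\sup_k k\kappa_k$ (Theorem 2).
\item Under Ewens beliefs with parameter $\theta$, the core is always non-empty if and only if $\theta\ge1$. This threshold is sharp already for linear Bertrand markets (Corollary 2).
\end{enumerate}

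\noi The critical belief, $\theta=1$, groups the outsiders as the cycles of a uniformly random permutation. The same distribution arises in the theory of values with externalities (Macho-Stadler et al.\ 2007, Casajus et al.\ 2024).

The proof expands equilibrium payoffs as sums over trees. Such expansions, and the cancellation based on a tree having one more node than it has edges, are classical (Bergeron et al.\ 1998; see Jackson et al.\ 2017 for the Legendre transform). They extend the sums over walks of Ballester et al.\ (2006). Our contribution is to expand the worths of all coalitions over the same trees with the same weights, and to show that each tree can be divided so that no coalition objects.

Section 2 sets out the model, section 3 contains the results and section 4 concludes.

\section{Model}

Let $N=\{1,\dots,n\}$ be the set of players and $J$ a finite set of actions. Action $j$ is controlled by player $o(j)$ and takes a value $a_j\in[0,\bar a_j]$, where $\bar a_j>0$. A player may control several actions or none. Player $i$ has the payoff
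\[
u_i(a)=f_i(a)-\sum_{j:\,o(j)=i}c_j(a_j).
\]
For $S\subseteq N$ we write $u_S$, $f_S$ and $x(S)$ for the sums of $u_i$, $f_i$ and $x_i$ over $i\in S$. We call a function \emph{absolutely monotone} if it is an everywhere convergent power series with non-negative coefficients. A game is absolutely monotone if it satisfies the following assumptions.

\begin{description}
\item[A1.] Each benefit function $f_i$ is absolutely monotone, and $f_i(0)=0$.
\item[A2.] Each cost function has the form $c_j(a_j)=\max_{y\ge0}\{ya_j-h_j(y)\}$, where $h_j$ is absolutely monotone and non-zero, and $h_j(0)=h_j'(0)=0$.
\item[A3.] $\partial_j u_N(\bar a)<0$ for every $j$.
\end{description}

\noi Under A2, $h_j'$ is the supply function of action $j$, that is, the inverse of the marginal cost $c_j'$. Moreover
\begin{equation}\label{leg}
c_j(h_j'(y))=yh_j'(y)-h_j(y).
\end{equation}
The quadratic cost $ba_j^2$ corresponds to $h_j(y)=y^2/4b$. Assumption A3 says that the caps are too high even for the grand coalition.

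Our main example is a \emph{linear Bertrand market}. Here $a_j$ is the margin of product $j$ over its constant marginal cost, and the demand for $j$ is
\[
Q_j=\alpha_j-b_ja_j+\sum_{k\ne j}g_{jk}a_k,\qquad \alpha_j\ge0,\quad b_j>0,\quad g_{jk}\ge0 .
\]
We use this formula without truncation at zero, and we assume that total profit is strictly concave. Firms may differ in costs, demands and product lines. Assumptions A1 and A2 hold with $c_j=b_ja_j^2$ and with $f_i$ equal to the sum of $a_j(\alpha_j+\sum_{k\neq j}g_{jk}a_k)$ over the products of $i$. For A3, let $G=(g_{jk})$ with zero diagonal. The matrix $L=2\,\mathrm{diag}(b)-G-G^{\top}$ is positive definite with non-positive off-diagonal entries, so $L^{-1}\ge0$. Hence A3 holds at $\bar a=L^{-1}(\alpha+t\mathbf 1)$ for every $t>0$, and the caps can be as large as we like. The same payoffs describe linear Cournot markets for complements and linear-quadratic network games with complementarities.

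A deviating coalition $S$ has a \emph{belief} $\mu_S$, which is a probability distribution over the partitions $\pi$ of $N\setminus S$. Every coalition maximizes the sum of its members' payoffs. We consider two timings.

\begin{itemize}
\item As in Lekeas and Stamatopoulos (2011), $S$ chooses its actions without observing $\pi$, while the coalitions of $\pi$ know $\pi$ and choose best replies. The worth $v(S)$ is the expected payoff of $S$ in pure-strategy equilibrium.
\item Alternatively, $S$ observes $\pi$ before actions are chosen. The worth $\hat v(S)$ is the $\mu_S$-average of its Nash equilibrium payoffs.
\end{itemize}

\noi In both cases the worth of $N$ is $\max_a u_N(a)$. The core of $(N,v)$ is the set of $x$ with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S$, and likewise for $\hat v$.

Let $P$ be a partition of $N\setminus S$. Its \emph{rank} $r(P)$ is $|N\setminus S|$ minus the number of blocks of $P$. This is the number of pairwise mergers needed to form $P$ from singletons. We write $\pi\succeq P$ if every block of $P$ lies within a block of $\pi$. We call $\mu_S$ \emph{moderate} if
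\begin{equation}\label{mod}
\mu_S(\pi\succeq P)\le\frac1{1+r(P)}\qquad\text{for every partition $P$ of $N\setminus S$.}
\end{equation}
Moderate beliefs need not treat the outsiders alike, and the beliefs of different coalitions need not be related.

\section{Properties of the game}

Throughout, the game is absolutely monotone. Fix $S$ and $\mu_S$, let $\E$ denote expectation under $\mu_S$, and consider the first timing. Let $a(\pi)$ be the action profile when $\pi$ forms. The coordinates controlled by $S$ do not depend on $\pi$.

\begin{lemma}
The equilibrium exists and is unique. It is the unique solution of
\begin{align}
a_j&=h_j'\big(\E\,\partial_jf_S(a(\pi))\big)&&\text{if } o(j)\in S,\label{foc1}\\
a_j(\pi)&=h_j'\big(\partial_jf_C(a(\pi))\big)&&\text{if } o(j)\in C\in\pi,\label{foc2}
\end{align}
within the caps, and it is the increasing limit of the iteration of these equations started at zero.
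\end{lemma}

\pf Write the system as $\xi=\Gamma(\xi)$, and let $\bar\xi$ be the vector of caps. Every coordinate of $\Gamma$ is absolutely monotone. By A3, $\Gamma(\bar\xi)<\bar\xi$ in every coordinate. So the iteration from zero increases to the least fixed point $p$.

Suppose that $q\ne p$ is another fixed point in $[0,\bar\xi]$. Then $p\le q<\bar\xi$. Each coordinate of $\Gamma$ is convex along the ray $\xi(t)=p+t(q-p)$, $t\ge0$, and agrees with the same coordinate of $\xi(t)$ at $t=0$ and $t=1$. Hence $\Gamma(\xi(t))\ge\xi(t)$ for $t\ge1$. At the first $t>1$ where some coordinate reaches its cap, this contradicts $\Gamma(\xi(t))\le\Gamma(\bar\xi)<\bar\xi$.

A coalition's marginal payoff from $a_j$ is non-negative at $a_j=0$ and, by A3, negative at $a_j=\bar a_j$. So every best reply satisfies that coalition's equations in (\ref{foc1})--(\ref{foc2}). Conversely, fix the actions of the other coalitions. By the argument above, the coalition's own equations have exactly one solution. A best reply exists by compactness, so it is that solution. Thus equilibria and fixed points coincide. \qed

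A \emph{diagram} $D$ is a finite tree with \emph{benefit nodes} and \emph{action nodes}, in which every edge joins nodes of different kinds. A benefit node is labelled by a player $i$, who is its \emph{owner}. An action node is labelled by an action $j$, and its owner is $o(j)$. Many nodes may carry the same label. Each node has a \emph{factor} and a \emph{charge}:

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
node&factor&charge\\
\hline
benefit node $i$ with neighbours $j_1,\dots,j_d$&$\partial_{j_1}\cdots\partial_{j_d}f_i(0)$&$1$\\
action node $j$ of degree $d$&$h_j^{(d)}(0)$&$1-d$\\
\hline
\end{tabular}
\end{center}

\noi The \emph{weight} $w(D)\ge0$ is the product of the factors divided by $|\Aut(D)|$, the number of label-preserving automorphisms of $D$. Sums over $D$ run over the isomorphism classes of positive weight. In these, every action node has degree at least two.

Every edge has exactly one action end. So the total charge of $D$ is the number of nodes minus the number of edges, which is $1$. Let $Z(D)$ be the set of players whose own nodes have positive total charge. This set is non-empty. Our allocation divides each weight equally among these players:
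\begin{equation}\label{alloc}
x_i=\sum_{D:\ i\in Z(D)}\frac{w(D)}{|Z(D)|}.
\end{equation}
It depends on the payoff functions only.

For example, let player $n$ supply a public good $a$ at cost $a^2/2$, and let each other player $i$ receive $e_ia$. A diagram consists of the action node between two benefit nodes $i$ and $l$. Its weight is $e_ie_l$ if $i\ne l$ and $e_i^2/2$ if $i=l$. So $x_n=0$ and $x_i=\frac12e_i\sum_le_l$, which is the proportional cost sharing of Chander and Tulkens (1997). If $i$ leaves, and every other beneficiary joins the supplier with probability $\kappa$, then $i$ earns $\kappa e_i\sum_{l\ne i}e_l$. This shows why $\kappa=1/2$ is critical.

We now express $v(S)$ in terms of diagrams. Call an edge \emph{cut} if exactly one of its ends is owned by $S$. Root $D$ at a node $\nu$. The \emph{family} of an action node consists of that node and its children. Call $\nu$ \emph{admissible} if it is owned by $S$ and no family contains a cut edge. Equivalently, $\nu$ is owned by $S$, and the benefit end of every cut edge is the end nearer to $\nu$.

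Deleting the action nodes owned by $S$ breaks $D$ into connected \emph{pieces}, numbered $1,\dots,t$. Let $\nu$ be admissible. The family of an action node owned by an outsider then lies in one piece and is owned entirely by outsiders. Let $P_l$ be the finest partition of $N\setminus S$ in which, for each such family in piece $l$, the owners of its nodes lie in one block. Put
\[
p(D,\nu)=\prod_{l=1}^t\mu_S(\pi\succeq P_l).
\]

\begin{lemma}
Let $\chi(\nu)$ denote the charge of $\nu$. Then
\[
v(S)=\sum_Dw(D)\sum_{\nu\ \mathrm{admissible}}\chi(\nu)\,p(D,\nu),
\]
and the double sum converges absolutely.
\end{lemma}

\pf Taylor's formula gives
\begin{align*}
h_j'(y)&=\sum_{d\ge1}\frac{h_j^{(d+1)}(0)}{d!}\,y^d,\\
\partial_jf_i(a)&=\sum_{d\ge0}\frac1{d!}\sum_{k_1,\dots,k_d}\partial_j\partial_{k_1}\cdots\partial_{k_d}f_i(0)\,a_{k_1}\cdots a_{k_d}.
\end{align*}
Substitute these series into (\ref{foc1})--(\ref{foc2}) and iterate from zero. Each round adds one level of action nodes and one level of benefit nodes, and all terms are non-negative. By Lemma 1 and monotone convergence, each equilibrium action is therefore a sum over rooted trees with ordered children. Insert these sums into the Taylor series of $f_i$, for $i\in S$, and take expectations. We obtain $\E f_i(a(\pi))$ as a sum over diagrams with ordered children, rooted at a benefit node of $i$. A node with $d$ children contributes its factor divided by $d!$.

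It remains to record which trees occur and with what probability. In (\ref{foc1})--(\ref{foc2}), an action responds only to the benefits of its own coalition. So the children of an action node of $S$ belong to $S$, and the children of an outsider's action node belong to that outsider's block of $\pi$. Thus the root is admissible, and piece $l$ carries the indicator of $\pi\succeq P_l$. The actions of $S$ do not depend on $\pi$, and (\ref{foc1}) applies a separate expectation to each child of such an action. The outer expectation applies to the piece containing the root. So each piece has its own expectation, and together they give $p(D,\nu)$.

The children in a rooted diagram $(D,\nu)$ can be ordered in $(\prod d!)/|\Aut(D,\nu)|$ non-isomorphic ways, where the product runs over the nodes and $d$ counts children. The orbit of $\nu$ in $D$ has $|\Aut(D)|/|\Aut(D,\nu)|$ nodes. Hence
\begin{equation}\label{ben}
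\E f_S(a(\pi))=\sum_Dw(D)\sum_{\substack{\nu\ \mathrm{admissible}\\ \text{benefit node}}}p(D,\nu).
\end{equation}

For the costs, let $o(j)\in S$ and $y=\E\,\partial_jf_S(a(\pi))$. By (\ref{leg}),
\[
c_j(a_j)=\sum_{d\ge2}(d-1)\frac{h_j^{(d)}(0)}{d!}\,y^d .
\]
The same substitution, now with an action node as the root, gives
\begin{equation}\label{cost}
\sum_{j:\,o(j)\in S}c_j(a_j)=\sum_Dw(D)\sum_{\substack{\nu\ \mathrm{admissible}\\ \text{action node}}}(\deg\nu-1)\,p(D,\nu).
\end{equation}
The series (\ref{ben}) and (\ref{cost}) have non-negative terms and finite sums. Subtracting one from the other proves the lemma. \qed

Say that $S$ \emph{captures} $D$ if $D$ has an admissible root. The next lemma removes the negative terms from the expansion.

\begin{lemma}
If $S$ captures $D$, the partitions $P_1,\dots,P_t$ are the same for all admissible roots. Let $P$ be the finest partition with $P\succeq P_l$ for every $l$. Then
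\begin{equation}\label{worth}
v(S)=\sum_{D\ \mathrm{captured}}w(D)\prod_{l=1}^t\mu_S(\pi\succeq P_l),\qquad
\hat v(S)=\sum_{D\ \mathrm{captured}}w(D)\,\mu_S(\pi\succeq P).
\end{equation}
In particular $v(N)=\sum_Dw(D)=x(N)$.
\end{lemma}

\pf Let $\nu$ be admissible, and let $K$ be its connected component after all cut edges are deleted. All nodes of $K$ are owned by $S$. Moving the root within $K$ changes the direction only of edges inside $K$. So every node of $K$ is admissible, and the families of the outsiders' action nodes do not change. Moving the root out of $K$ reverses a cut edge, so no other node is admissible. This proves the first claim.

No cut edge touches an action node of $K$, because that node would be the end nearer to $\nu$. So the degrees of the action nodes of $K$ add up to the number of edges of $K$. Since $K$ is a tree, its total charge is $1$. Lemma 2 now gives the formula for $v(S)$.

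If $\mu_S$ is concentrated on one partition $\pi$, the two timings coincide, and the product in (\ref{worth}) is the indicator of $\pi\succeq P$. Averaging over $\pi$ gives the formula for $\hat v(S)$. Finally, $N$ captures every diagram and has no outsiders. \qed

\begin{lemma}
If $S$ captures $D$, then
\[
\frac{|Z(D)\cap S|}{|Z(D)|}\ge\frac1{1+r(P)}\qquad\text{and}\qquad r(P)\le\sum_{l=1}^tr(P_l).
\]
\end{lemma}

\pf The set $K$ of admissible roots has charge $1$, so it contains a benefit node. Take this node as the root. Every other node then belongs to exactly one family. The family of an action node of degree $d$ has $d-1$ children, so its charge is zero. Each family is owned either entirely by $S$ or entirely by one block of $P$.

It follows that the nodes owned by $S$ have total charge $1$, and that the nodes owned by any block $C$ of $P$ have total charge $0$. Hence $Z(D)$ contains at least one member of $S$ and at most $|C|-1$ members of each $C$. Put $s=|Z(D)\cap S|$. Then $s\ge1$ and $|Z(D)\setminus S|\le r(P)$. The share in the lemma is therefore at least $s/(s+r(P))\ge1/(1+r(P))$.

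For the second inequality, note that $P_l$ is generated by putting $r(P_l)$ pairs of outsiders together. All these pairs together generate $P$, and each pair lowers the number of blocks by at most one. \qed

We can now prove the main existence result.

\begin{theorem}
In every absolutely monotone game, the allocation (\ref{alloc}) belongs to the core of $(N,v)$ and to the core of $(N,\hat v)$ whenever all beliefs are moderate.
\end{theorem}

\pf Lemma 3 gives $x(N)=v(N)=\hat v(N)$. Fix $S$. By (\ref{alloc}) and Lemma 4,
\begin{equation}\label{key}
x(S)\ge\sum_{D\ \mathrm{captured}}\frac{w(D)}{1+r(P)}.
\end{equation}
By (\ref{mod}) and (\ref{worth}), the right side is at least $\hat v(S)$. It is also at least $v(S)$, since
\[
\prod_l\mu_S(\pi\succeq P_l)\le\prod_l\frac1{1+r(P_l)}\le\frac1{1+\sum_lr(P_l)}\le\frac1{1+r(P)} .
\]
\qed

\begin{corollary}
Let every coalition regard all partitions of the outsiders as equally likely. Then every absolutely monotone game, and in particular every linear Bertrand market, has a non-empty core, for every $n$ and under both timings.
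\end{corollary}

\pf Let $B_m$ be the number of partitions of $m$ objects. For $m\ge1$ we have $B_{m+1}\ge2B_m$, since a new object can stay alone or join the block of the first object. Let $S$ have $m\ge1$ outsiders and let $P$ have rank $r$. The partitions $\pi\succeq P$ correspond to the partitions of the $m-r$ blocks of $P$. So
\[
\mu_S(\pi\succeq P)=\frac{B_{m-r}}{B_m}\le2^{-r}\le\frac1{1+r},
\]
and Theorem 1 applies. \qed

\subsection{The exact condition for consistent beliefs}

Fix a random partition of the positive integers whose distribution is invariant under finite permutations. Beliefs are \emph{consistent} if each $\mu_S$ is the distribution of its restriction to $N\setminus S$. A belief about some outsiders then depends neither on their names nor on who else is present. Let $\kappa_k$ be the probability that $k$ given integers lie in one block, so that $\kappa_1=1$.

We use Kingman's theorem (Kingman 1978; Pitman 2006, Chapter 2). It states that there are random numbers $s_1,s_2,\ldots\ge0$ with $\sum_bs_b\le1$ that generate the partition as follows. Given these numbers, each integer independently joins class $b$ with probability $s_b$, and stays alone with the remaining probability.

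For a game with $v(N)>0$, define its relative cost of stability (Bachrach et al.\ 2009) as
\[
\sigma=\frac{\min\{z(N):\ z(S)\ge v(S)\text{ for all }S\subseteq N\}}{v(N)}.
\]
Thus $\sigma\ge1$, with equality exactly when the core is non-empty. If $v(N)=0$, all worths vanish by Lemma 3 and the core is non-empty.

\begin{theorem}
Fix consistent beliefs and either timing. The supremum of $\sigma$ over all absolutely monotone games, with any number of players, is
\[
\Lambda=\sup_{k\ge1}k\kappa_k .
\]
In particular, every absolutely monotone game has a non-empty core if and only if $\kappa_k\le1/k$ for all $k$.
\end{theorem}

\pf \emph{Upper bound.} Assume $\Lambda<\infty$. Given $s=(s_b)$, let $Y$ equal $s_b$ with probability $s_b$, and $0$ with the remaining probability. For $r\ge1$, the conditional probability that $r+1$ given integers lie in one block is $\sum_bs_b^{r+1}=\E(Y^r\mid s)$. So $\kappa_{r+1}=\E Y^r$.

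For any non-negative random variable $Y$ and positive integers $m_1,m_2,\dots$ with finite sum $m$, Jensen's inequality gives $\E Y^{m_i}\le(\E Y^m)^{m_i/m}$. Hence
\begin{equation}\label{jensen}
\prod_i\E Y^{m_i}\le\E Y^{m}.
\end{equation}
Let $R$ be a partition of the outsiders whose non-singleton blocks have sizes $m_i+1$. Given $s$, the events that these blocks are each kept together are independent. Apply (\ref{jensen}) conditionally on $s$ and then take expectations. This gives
\[
\mu_S(\pi\succeq R)\le\kappa_{r(R)+1}.
\]
Next apply (\ref{jensen}) unconditionally. By Lemma 4, and since $\kappa_k$ is non-increasing in $k$,
\[
\prod_l\mu_S(\pi\succeq P_l)\le\prod_l\kappa_{r(P_l)+1}\le\kappa_{1+\sum_lr(P_l)}\le\kappa_{r(P)+1}.
\]
So in both formulas of (\ref{worth}) the coefficient of $w(D)$ is at most $\kappa_{r(P)+1}\le\Lambda/(1+r(P))$. By (\ref{key}), $\Lambda x(S)$ is at least $v(S)$ and at least $\hat v(S)$ for every $S$. Hence $\sigma\le\Lambda$.

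\emph{Lower bound.} Fix $k\ge2$ and $m\geq k$. One player, the supplier, controls a single action $a\in[0,2]$. The supplier has no benefit, and has the cost given by $h(y)=y^k/k$. Each of $m$ other players receives $a/m$ and controls no action. Assumptions A1--A3 hold, and the two timings agree for single deviators. We have $v(N)=h(1)=1/k$, and the supplier alone has worth $0$.

Suppose that one beneficiary leaves, and let $X$ be the number of beneficiaries in the supplier's coalition. That coalition chooses $a=(X/m)^{k-1}$. So the worths of the $m$ single beneficiaries add up to
\[
\frac{\E X^{k-1}}{m^{k-1}}\ge\frac{\E[X(X-1)\cdots(X-k+2)]}{m^{k-1}}=\frac{(m-1)(m-2)\cdots(m-k+1)}{m^{k-1}}\,\kappa_k .
\]
The last expression tends to $\kappa_k$ as $m\to\infty$. Hence the supremum of $\sigma$ is at least $k\kappa_k$. \qed

The condition on pairs is necessary even in the simplest markets.

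\begin{proposition}
Let beliefs be consistent with $\kappa_2>1/2$. Then some linear Bertrand market with single-product firms and $g_{jk}=g_{kj}$ has an empty core under both timings.
\end{proposition}

\noi The market is constructed in the Appendix.

Two consistent families deserve mention. \emph{Ewens beliefs} with parameter $\theta>0$, also known as the Chinese restaurant process, give $\pi$ a probability proportional to $\prod_{C\in\pi}\theta\,(|C|-1)!$. For them $\kappa_k=\prod_{i=1}^{k-1}i/(i+\theta)$ (Pitman 2006, Chapter 3). Under \emph{$M$-cartel beliefs}, each outsider independently joins one of $M$ rival cartels, chosen uniformly, so that $\kappa_k=M^{1-k}$.

\begin{corollary}
Under either timing, Ewens beliefs give a non-empty core in every absolutely monotone game if and only if $\theta\ge1$, and $M$-cartel beliefs do so if and only if $M\ge2$. Both equivalences remain true if only linear Bertrand markets are considered.
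\end{corollary}

\pf If $\theta\ge1$ then $\kappa_k\le\prod_{i=1}^{k-1}i/(i+1)=1/k$. If $M\ge2$ then $\kappa_k\le2^{1-k}\le1/k$. In the remaining cases $\kappa_2>1/2$. Apply Theorem 2 and Proposition 1. \qed

At $\theta=1$ we have $\kappa_k=1/k$ for every $k$, so all the conditions of Theorem 2 bind at once.

The contrast with quantity competition in a homogeneous good is strong. In the market of Lekeas and Stamatopoulos (2011), a single deviator earns the fraction $4H^2/(1+H)^2$ of monopoly profit. Here $H=\E[1/(1+|\pi|)]$ and $|\pi|$ is the number of outside coalitions. Under Ewens beliefs $\E|\pi|=O(\log n)$, so Jensen's inequality makes this fraction at least of order $1/\log^2n$. That Cournot core is therefore empty for all large $n$, whatever the value of $\theta$.

\subsection{Relation with the $\gamma$ core}

Let $\mathcal C_\gamma$ and $\mathcal C_\delta$ denote the $\gamma$ and $\delta$ cores. Let $\mathcal C_\mu$ denote the core under the beliefs $(\mu_S)$, for either timing.

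\begin{corollary}
In every absolutely monotone game, $\mathcal C_\delta\subseteq\mathcal C_\mu\subseteq\mathcal C_\gamma$ for all beliefs, and $\mathcal C_\gamma$ contains the allocation (\ref{alloc}).
\end{corollary}

\pf Consider the coefficient of a captured diagram in (\ref{worth}). It always lies in $[0,1]$, and it equals $1$ when $r(P)=0$. Under the $\delta$ conjecture it is always $1$. Under the $\gamma$ conjecture it is $0$ whenever $r(P)>0$. So the worths are ordered, while the worth of $N$ is the same in all three games. This gives the inclusions. The $\gamma$ conjecture is a moderate belief, so Theorem 1 gives the last claim. \qed

The $\delta$ conjecture is the case $M=1$ of Corollary 2, so the $\delta$ core can be empty. Thus the grand coalition can fail when the outsiders are expected to stay united. In an absolutely monotone game it never fails when they are expected to split at random between two cartels.

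\section{Conclusions}

In absolutely monotone games, cooperation can be sustained under a condition on beliefs alone. The condition involves neither the number of players nor the differences between them. It is met by uniform beliefs, and it is exact within the family of consistent beliefs. One allocation works for all moderate beliefs, so those who draft the agreement need not know which of them each coalition holds.

The power series assumptions cannot simply be replaced by supermodularity and positive externalities. In the supplier game from the proof of Theorem 2, let $a\in[0,1]$ have the linear cost $2a/5$, and take $2$-cartel beliefs. As $m$ grows, the supplier's coalition contains about half of the beneficiaries and chooses $a=1$ with probability tending to one. The individual worths then add up to nearly $1$, while $v(N)=3/5$. We do not know whether uniform beliefs, or Ewens beliefs with $\theta\ge1$, guarantee a non-empty core in every supermodular game with positive externalities.

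\section*{References}

\begin{enumerate}
\item Bachrach Y., E. Elkind, R. Meir, D. Pasechnik, M. Zuckerman, J. Rothe and J. Rosenschein (2009). The cost of stability in coalitional games, Algorithmic Game Theory, Lecture Notes in Computer Science 5814, 122--134.
\item Ballester C., A. Calv\'o-Armengol and Y. Zenou (2006). Who's who in networks. Wanted: the key player, Econometrica 74, 1403--1417.
\item Bergeron F., G. Labelle and P. Leroux (1998). Combinatorial Species and Tree-like Structures, Cambridge University Press.
\item Casajus A., Y. Funaki and F. Huettner (2024). Random partitions, potential, value, and externalities, arXiv:2402.00394.
\item Chander P. and H. Tulkens (1997). The core of an economy with multilateral environmental externalities, International Journal of Game Theory 26, 379--401.
\item Currarini S. and M. Marini (2003). A sequential approach to the characteristic function and the core in games with externalities, in Advances in Economic Design, Springer.
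\item Deneckere R. and C. Davidson (1985). Incentives to form coalitions with Bertrand competition, RAND Journal of Economics 16, 473--486.
\item Hafalir I. (2007). Efficiency in coalition games with externalities, Games and Economic Behavior 61, 242--258.
\item Hart S. and M. Kurz (1983). Endogenous formation of coalitions, Econometrica 51, 1047--1064.
\item Helm C. (2001). On the existence of a cooperative solution for a coalitional game with externalities, International Journal of Game Theory 30, 141--146.
\item Jackson D., A. Kempf and A. Morales (2017). A robust generalization of the Legendre transform for QFT, Journal of Physics A 50, 225201.
\item Kingman J. (1978). The representation of partition structures, Journal of the London Mathematical Society 18, 374--380.
\item Lardon A. (2012). The $\gamma$-core in Cournot oligopoly TU-games with capacity constraints, Theory and Decision 72, 387--411.
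\item Lardon A. (2020). On the coalitional stability of monopoly power in differentiated Bertrand and Cournot oligopolies, Theory and Decision 88, 421--449.
\item Lekeas P. and G. Stamatopoulos (2011). Cooperative oligopoly games: a probabilistic approach, arXiv:1107.3197.
\item Lekeas P. and G. Stamatopoulos (2014). Cooperative oligopoly games with boundedly rational firms, Annals of Operations Research 223, 255--272.
\item Lekeas P. and G. Stamatopoulos (2026). Partition function form games with probabilistic beliefs, arXiv:2605.01521.
\item Macho-Stadler I., D. P\'erez-Castrillo and D. Wettstein (2007). Sharing the surplus: an extension of the Shapley value for environments with externalities, Journal of Economic Theory 135, 339--356.
\item Pitman J. (2006). Combinatorial Stochastic Processes, Lecture Notes in Mathematics 1875, Springer.
\item Stamatopoulos G. (2018a). Cooperative games with externalities and probabilistic coalitional beliefs, MPRA Paper 92862.
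\item Stamatopoulos G. (2018b). On the $\gamma$-core of asymmetric aggregative games, MPRA Paper 88722.
\item Stamatopoulos G. (2021). On the core of economies with multilateral environmental externalities, Journal of Public Economic Theory 23, 158--171.
\end{enumerate}

\section*{Appendix}

\noi\textbf{Proof of Proposition 1.} Since $\kappa_2>1/2$, we can fix $m$ with $(m-1)\kappa_2>m/2$. Consider $m+1$ single-product firms, labelled $0,1,\dots,m$, with demands
\[
Q_0=-\frac{a_0}2+\varepsilon\sum_{l=1}^ma_l,\qquad Q_l=1-\frac{a_l}2+\varepsilon a_0\quad(l=1,\dots,m).
\]
For small $\varepsilon>0$ total profit is strictly concave, so this is a linear Bertrand market. The first-order conditions give $a_0=O(\varepsilon)$ and $a_l=1+O(\varepsilon^2)$ in every equilibrium. If firm $0$ is in a coalition with $X$ other firms, they give
\[
a_0=\varepsilon(m+X)+O(\varepsilon^3).
\]

Suppose that firm $l\ge1$ leaves alone. It earns $\frac12(1+\varepsilon\E a_0)^2$ under the first timing and $\frac12\E(1+\varepsilon a_0)^2$ under the second. Since $\E X=(m-1)\kappa_2$, both equal
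\[
\tfrac12+\varepsilon^2\big(m+(m-1)\kappa_2\big)+O(\varepsilon^4).
\]
If firm $0$ leaves alone, it earns $\frac12\E a_0^2=\frac12\varepsilon^2m^2+O(\varepsilon^4)$.

The grand coalition sets $a_0=2\varepsilon\sum_la_l$ and $a_l=1+2\varepsilon a_0$. It earns
\[
\tfrac12\sum_{l=1}^ma_l=\tfrac m2+2\varepsilon^2m^2+O(\varepsilon^4).
\]
Hence the individual worths exceed the worth of the grand coalition by
\[
\varepsilon^2m\Big((m-1)\kappa_2-\frac m2\Big)+O(\varepsilon^4).
\]
This is positive for small $\varepsilon$, so the core is empty. \qed

\end{document}
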